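# On the Stability of Robust Temporal-Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

On-policy temporal-difference (TD) learning with linear features is stable at every discount factor. For robust Markov decision processes, the analogous guarantee is known only under conditions that exclude total variation (TV) balls. This paper determines exactly when projected robust evaluation is stable, for a class of uncertainty sets that includes all $f$-divergence balls. Two conditions are together necessary and sufficient: the worst state enters the backup only through an additive constant, and $\gamma^2\kappa\le1$ for an explicit coefficient $\kappa$. A TV ball of radius $\sigma$ has $\kappa=1-\sigma$, so it is stable at every discount factor and radius. A $\chi^2$ ball has a sharp discount threshold, while Kullback–Leibler and Hellinger balls fail at every positive discount factor. For TV balls we also obtain a finite-time TD guarantee, an estimator that needs realizability alone, and a polynomial-time control algorithm. None of these needs Bellman completeness or a fail state.

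## 1 Introduction

Robust Markov decision processes (MDPs) evaluate a policy against the worst transition law near a nominal one (Iyengar, 2005; Nilim & El Ghaoui, 2005). Large problems require function approximation, whose non-robust theory rests on a theorem of Tsitsiklis & Van Roy (1997). Under on-policy sampling, the projected Bellman operator is a contraction and TD converges to its fixed point. The error of that point is controlled by the best approximation of a single function, the true value.

Robustness breaks this argument. The data follow the nominal kernel while the backup follows the adversary's, so evaluation is effectively off-policy. Tamar et al. (2014) restore contraction by assuming $\gamma q(s')\le\beta p(s')$, with $\beta<1$, for every nominal row $p$ and admissible row $q$. A TV ball violates this at every $\gamma>0$ as soon as one nominal probability is zero. Later guarantees keep a similar condition, change the uncertainty set, or pay for the approximation error of every Bellman image. The following question has remained open:

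> *For which uncertainty sets and discount factors does on-policy robust evaluation with arbitrary linear features keep the guarantees of ordinary TD?*

We answer it for all law-invariant uncertainty sets (Theorem 3.4). Table 1 lists the consequences.

| Uncertainty set | $\kappa$ | Stable on all instances for |
|---|---|---|
| TV, radius $\sigma$ | $1-\sigma$ | every $\gamma<1$ |
| Contamination, level $\sigma$ | $(1-\sigma)^2$ | every $\gamma<1$ |
| $\chi^2\le\tau$, or likelihood ratio $\le1+\tau$ | $1+\tau$ | exactly $\gamma^2(1+\tau)\le1$ |
| Kullback–Leibler (KL) | $\infty$ | no $\gamma>0$ |
| Hellinger, reverse KL, Jensen–Shannon | not separable | no $\gamma>0$ |

*Table 1. Stability of projected robust evaluation. Radii are positive and smaller than the largest value of the divergence.*

A TV adversary deletes mass $\sigma$ from the nominal row and places it on the worst state. The placement is responsible for the off-policy behavior, but it adds the same number to every backup, so it can be dropped. What remains is dominated by the nominal kernel.

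For TV balls, this gives an approximation factor no worse than the non-robust one (Theorem 3.5) and an $\tilde O(\varepsilon^{-2})$ sample bound for TD (Theorem 3.6). It also gives evaluation from single transitions under realizability alone (Theorem 3.8) and efficient control (Theorem 3.9).

### 1.1 Related Works

**Robust TD with Function Approximation.** Roy et al. (2017) and Panaganti & Kalathil (2021) use conditions similar to that of Tamar et al. (2014). For Markov risk measures, Köse & Ruszczyński (2021) prove contraction under a condition linking $\gamma$ to a uniform bound on likelihood ratios. Their result essentially gives the sufficient direction of the likelihood-ratio entry in Table 1. Wang & Zou (2021) treat contamination sets by a gradient method that reaches a stationary point. Zhou et al. (2023) show that the domination condition can fail for $f$-divergence balls at every discount factor, and design other sets. Li et al. (2026) point to the same instability and develop a different method.

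The closest results on TV balls are those of Panaganti et al. (2022) and Mandal et al. (2025). The former analyze fitted iteration with a fail state and approximate completeness of both the value class and a dual class. The latter obtain an $\tilde O(\varepsilon^{-2})$ bound at any discount factor, using a target network. Their error floor involves approximation errors taken uniformly over the feature class, so it need not vanish when the true value is representable. We remove the Bellman completeness error in Theorem 3.6, and both uniform errors in Theorem 3.8.

**Robustness and Discounting.** The TV worst-case mean is known to be a mixture of a conditional value-at-risk and the worst outcome (Jiang & Guan, 2018). Hu et al. (2022) show that contamination is equivalent to a lower discount factor, up to a constant shift of the value. Lemma 3.1 extends their shift argument to separable sets and to the projected equation. When the minimal value is zero, Lu et al. (2024) rewrite the TV backup as a discounted bounded-ratio backup, which they use for tabular exploration.

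## 2 Preliminaries

We consider a finite MDP with states $\mathcal S$, actions $\mathcal A$, nominal kernel $P$, rewards $r\in[0,1]$ and discount factor $\gamma\in(0,1)$. Write $z=(s,a)$. For a stationary policy $\pi$ and a function $Q(z)$, let $Q_\pi(s)=\sum_a\pi(a|s)Q(s,a)$.

An *uncertainty model* $\mathcal U$ assigns to each distribution $p$ on a finite set a compact set $\mathcal U(p)\ni p$ of distributions on that set. The robust Bellman operator is
$$(TQ)(z)=r(z)+\gamma\min_{q\in\mathcal U(P(\cdot|z))}q^\top Q_\pi .$$
It satisfies $T(Q+c)=TQ+\gamma c$ for constants $c$. Its fixed point is the robust value $Q^\pi$. We set $V^\pi=(Q^\pi)_\pi$ and $V^*=\max_\pi V^\pi$.

An *instance* consists of an MDP, a policy $\pi$, a stationary distribution $\mu$ of the nominal state-action chain $P_\pi$, and features $\phi(z)\in\mathbb R^d$. Transient states are allowed. We require that $\Sigma=\mathbb E_\mu[\phi\phi^\top]$ be invertible and that $\mathcal F=\{\phi^\top\theta\}$ contain the constant functions. Let $\|\cdot\|$ be the $L^2(\mu)$ norm and $\Pi Q=\phi^\top\Sigma^{-1}\mathbb E_\mu[\phi Q]$ the projection onto $\mathcal F$.

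**Definition 2.1 (Law invariance).** The model is *law-invariant* if $\min_{q\in\mathcal U(p)}q^\top V$ depends only on the law of $V$ under $p$ and on $\min V$, where the latter minimum is over all states. For a finitely valued random variable $X\ge0$, let $\rho(X)$ be this worst-case mean when $V$ has the law of $X$ and $\min V=0$. Let $\sigma=1-\rho(1)$.

Every $f$-divergence ball is law-invariant (Section 4). By definition,
$$\min_{q\in\mathcal U(p)}q^\top V=\min V+\rho(V-\min V).\tag{1}$$
On a fixed finite probability space, append a null point at which all variables vanish. This exhibits $\rho$ as a minimum of nonnegative linear functionals. Hence $\rho$ is monotone, positively homogeneous and superadditive, and $0\le\rho(X)\le\mathbb EX$.

**Definition 2.2 (Separability).** A law-invariant model is *separable* if $\rho(X+c)=\rho(X)+(1-\sigma)c$ for all $X\ge0$ and $c\ge0$. In that case, for real-valued $X$, define
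$$G(X)=\rho(X+c)-(1-\sigma)c,$$
where $c\ge0$ is any constant with $X+c\ge0$. Define also
$$\kappa=\sup\{G(-X)^2:\ X\ge0,\ \mathbb EX^2=1\}.$$

The functional $G$ is monotone, positively homogeneous and superadditive, and $G(X+c)=G(X)+(1-\sigma)c$ for all real $c$. We write $G(V|z)$ for $G(V(s'))$ with $s'\sim P(\cdot|z)$. For a separable model, (1) gives
$$TQ=BQ+\gamma\sigma\min Q_\pi,\qquad (BQ)(z):=r(z)+\gamma G(Q_\pi|z).\tag{2}$$

We call $B$ the *reduced operator*. Put $\tilde\gamma=\gamma(1-\sigma)$ and $H=1/(1-\tilde\gamma)$. Since $B$ is monotone and $B(Q+c)=BQ+\tilde\gamma c$, it is a $\tilde\gamma$-contraction in the supremum norm. Its fixed point $W^\pi$ takes values in $[0,H]$.

### 2.1 Robust Evaluation Algorithms

Algorithm 1 is the iteration studied by Tamar et al. (2014). Algorithm 2 is TD for the reduced operator, and it never searches for the worst state.

**Algorithm 1 (Projected Robust Value Iteration).** Starting from any $Q_0\in\mathcal F$, set $Q_{k+1}=\Pi TQ_k$.

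**Algorithm 2 (Reduced Robust TD).** The inputs are a step size $\alpha$, a batch size $n$ and a radius $R$. Set $\theta_0=0$. For $t=0,\dots,N-1$:

1. Let $V_t=(\phi^\top\theta_t)_\pi$ and draw $z_1,\dots,z_n$ independently from $\mu$.
2. Form targets $Y_i$ that estimate $G(V_t|z_i)$.
3. Let $\theta_{t+1}$ be the Euclidean projection onto $\{\|\theta\|_2\le R\}$ of
$$\theta_t+\frac\alpha n\sum_{i=1}^n\phi(z_i)\big(r(z_i)+\gamma Y_i-\phi(z_i)^\top\theta_t\big).$$

Appendix A gives three ways to form the targets.

## 3 Theoretical Analysis

We first characterize stability. We then turn to learning from samples, and finally to control.

### 3.1 Stability

The reduced operator carries all the information in the robust one.

**Lemma 3.1.** For a separable model, the map $J(Q)=Q+\frac{\gamma\sigma}{1-\gamma}\min Q_\pi$ is a bijection, both on all functions and on $\mathcal F$. It satisfies
$$J(Q)-TJ(Q)=Q-BQ .$$
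In particular, $Q^\pi=W^\pi+c^\pi$ with $c^\pi=\gamma\sigma H\min V^\pi$.

*Proof.* Write $J(Q)=Q+c$. By (2), $T(Q+c)=BQ+\gamma\sigma\min Q_\pi+\gamma c=BQ+c$. The inverse of $J$ is $Q\mapsto Q-\gamma\sigma H\min Q_\pi$. ∎

**Lemma 3.2.** Let the model be separable with $\kappa<\infty$. Let $\mu$ be any distribution with $\beta\,\mu P_\pi\le\mu$, where $\beta>0$. Then
$$\|BQ-BQ'\|\le\xi\|Q-Q'\|,\qquad \xi:=\gamma\sqrt{\kappa/\beta}.$$
For stationary $\mu$ we take $\beta=1$.

*Proof.* Superadditivity and monotonicity give
$$G(X)-G(Y)\ge G(-|X-Y|)\ge-\sqrt{\kappa\,\mathbb E(X-Y)^2},$$
and the same holds with $X$ and $Y$ exchanged. By Jensen's inequality, $(BQ-BQ')^2\le\gamma^2\kappa\,P_\pi(Q-Q')^2$ pointwise. Integrate against $\mu$. ∎

**Lemma 3.3.** The TV model $\mathcal U(p)=\{q:\frac12\|q-p\|_1\le\sigma\}$, with $\sigma\in(0,1)$, is separable. It has $\rho(1)=1-\sigma$, $\kappa=1-\sigma$ and
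$$G(X)=\min\{\mathbb E[kX]:0\le k\le1,\ \mathbb Ek=1-\sigma\}=\max_{\eta\in\mathbb R}\{\mathbb E\min(X,\eta)-\sigma\eta\}.\tag{3}$$
Any $(1-\sigma)$-quantile of $X$ attains the maximum.

*Proof.* The argument is given in Appendix B.1. ∎

Lemmas 3.1 and 3.2 show that separability and $\gamma^2\kappa<1$ give a unique projected solution. Our main result adds the boundary case and shows that stability holds in no other case.

**Theorem 3.4.** For a law-invariant model and $\gamma\in(0,1)$, the following are equivalent.

- **(a)** The model is separable and $\gamma^2\kappa\le1$.
- **(b)** In every instance, $Q=\Pi TQ$ has exactly one solution, and Algorithm 1 converges to it from every starting point.
- **(c)** In every instance with $Q^\pi\in\mathcal F$, the only solution of $Q=\Pi TQ$ is $Q^\pi$.

*Proof.* Appendix B.2 proves that (a) implies (b). Clearly (b) implies (c). Appendix B.3 proves that (c) implies (a). ∎

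The proof shows that the two conditions in (a) fail in different ways. If $\gamma^2\kappa>1$, Algorithm 1 can diverge on an ergodic chain with two features and $Q^\pi\in\mathcal F$. If separability fails, two realizable instances can generate identical on-policy data while their values differ by a nonconstant function on the visited states. No estimator can then be consistent on both.

When $\xi<1$, let $\hat W=\phi^\top\hat\theta$ denote the fixed point of $\Pi B$. By Lemma 3.1, it differs from the solution of $Q=\Pi TQ$ by a constant.

**Theorem 3.5.** If $\xi<1$ in Lemma 3.2, then
$$\|\hat W+c^\pi-Q^\pi\|\le\frac{\|\Pi Q^\pi-Q^\pi\|}{\sqrt{1-\xi^2}} .$$

*Proof.* As in Tsitsiklis & Van Roy (1999), Pythagoras' theorem gives
$$\|\hat W-W^\pi\|^2=\|\Pi B\hat W-\Pi BW^\pi\|^2+\|\Pi W^\pi-W^\pi\|^2 .$$
The first term is at most $\xi^2\|\hat W-W^\pi\|^2$. The second equals $\|\Pi Q^\pi-Q^\pi\|^2$, because $\mathcal F$ contains the constants. ∎

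For TV balls under stationary sampling, the factor is $(1-\gamma^2(1-\sigma))^{-1/2}$. It is at most the classical $(1-\gamma^2)^{-1/2}$, and it stays below $\sigma^{-1/2}$ as $\gamma\to1$.

The constant $c^\pi$ vanishes when there is a fail state, that is, when $\min V^\pi=0$. In general it depends on states that the data never visit, so it cannot be learned on-policy. It has no effect on comparisons between actions.

### 3.2 Learning from Samples

Assume $\|\phi\|_2\le1$ and $\Sigma\succeq\lambda I$. In round $t$, condition on the past and on any auxiliary data, and suppose that the pairs $(z_i,Y_i)$ are then i.i.d. Let $e_t(z)=\mathbb E[Y_i|z_i=z]-G(V_t|z)$ be the conditional bias. We call the targets *$(b,M)$-accurate* if, for every $t$,
$$\mathbb E\|\Pi e_t\|^2\le b^2,\qquad \mathbb E\big(r(z_i)+\gamma Y_i-\phi(z_i)^\top\theta_t\big)^2\le M^2 .$$

**Theorem 3.6.** Suppose $\xi<1$ in Lemma 3.2. Run Algorithm 2 with $R=1/((1-\xi)\sqrt\lambda)$, $\alpha\le(1-\xi)/16$ and $(b,M)$-accurate targets. Then
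$$\mathbb E\|\theta_N-\hat\theta\|_2^2\le R^2e^{-\alpha\lambda(1-\xi)N/2}+\frac{3b^2}{\lambda(1-\xi)^2}+\frac{2\alpha M^2}{\lambda(1-\xi)n}.$$

*Proof.* The argument is given in Appendix B.4. ∎

With only one next state per sample, the threshold $\eta$ in (3) must also be learned. For this we take features $\psi$ with $\|\psi\|_2\le1$ and a radius $D$, and define
$$\Phi_V(\omega)=\mathbb E\big[\min(V(s'),\psi(z)^\top\omega)-\sigma\psi(z)^\top\omega\big],$$
$$\varepsilon_{\rm thr}=\sup_V\Big(\mathbb E_\mu G(V|z)-\max_{\|\omega\|_2\le D}\Phi_V(\omega)\Big).$$
The supremum ranges over $V=(\phi^\top\theta)_\pi$ with $\|\theta\|_2\le R$.

**Lemma 3.7.** For the TV model, the targets of Appendix A have the following accuracy.

1. If the nominal row at each sampled $z$ is known, then $b=0$ and $M=3R$.
2. If next states can be resampled at $z$, then $b^2=2^{-L}R^2$ and $M^2=30LR^2$, for any integer $L\ge1$. Each target uses at most $L+1$ next states in expectation.
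3. With $2n$ single transitions per round, $b=(\varepsilon_{\rm thr}+3D/\sqrt n)/\sqrt\lambda$ and $M=4R$.

*Proof.* The argument is given in Appendix B.5. ∎

In the first two cases, take $n=1$, $L=\lceil\log_2N\rceil$ and $\alpha=2\log N/(\lambda(1-\xi)N)$. Once $N$ is large enough for this step size to be admissible, the mean squared error is
$$O\!\left(\frac{\log^2N}{\lambda^3(1-\xi)^4N}\right).$$
Thus single-loop TD, with no target network, reaches the fixed point at every $\gamma$ and $\sigma$.

In the third case, take $\alpha=(1-\xi)/16$ and logarithmically many rounds. Then $\tilde O(\varepsilon^{-2})$ transitions give root mean squared error $\varepsilon+O(\varepsilon_{\rm thr}/(\lambda(1-\xi)))$, where $\tilde O$ hides polynomial factors in $D$, $1/\lambda$ and $1/(1-\xi)$.

The samples may also come from one trajectory with mixing time $t_{\rm mix}$. Keeping one transition in every $O(t_{\rm mix}\log(m/\delta))$ yields $m$ transitions within total variation $\delta$ of independent ones. This adds at most $4R^2\delta$ to the bound of Theorem 3.6.

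The quantity $\varepsilon_{\rm thr}$ is still uniform over value functions. The next theorem shows that such uniformity is statistically unnecessary, even for nonlinear classes.

**Theorem 3.8.** Consider the TV model with stationary $\mu$. Let $\mathcal Q$ and $\mathcal E$ be finite classes of functions with values in $[0,H]$. Suppose that $W^\pi\in\mathcal Q$, and that for some $\eta^*\in\mathcal E$, each $\eta^*(z)$ is a $(1-\sigma)$-quantile of $(W^\pi)_\pi(s')$ given $z$. From $n$ independent transitions, Algorithm 3 returns $\hat Q$ such that, with probability at least $1-\delta$,
$$\mathbb E_\mu\big|\hat Q+c^\pi-Q^\pi\big|\le\frac{18H}{1-\gamma\sqrt{1-\sigma}}\sqrt{\frac{\log(5|\mathcal Q|^2|\mathcal E|/\delta)}{n}} .$$

*Proof.* The argument is given in Appendix B.6. ∎

The theorem needs two realizable functions and no coverage assumption on the adversary's trajectories. Algorithm 3 searches over both classes, and we do not claim that it is computationally efficient.

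### 3.3 Control

The robust value of a policy cannot be estimated by averaging nominal rollouts, which is how non-robust policy iteration usually avoids completeness. Algorithm 2 can take the place of those rollouts.

Following Lattimore et al. (2020), we assume a simulator of $P$ and a given design $\nu$ on polynomially many pairs. Writing $\Sigma_\nu=\mathbb E_\nu[\phi\phi^\top]$, we require $\phi(z)^\top\Sigma_\nu^{-1}\phi(z)\le2d$ for all $z$. Such a design exists by the Kiefer–Wolfowitz theorem.

**Theorem 3.9.** Consider the TV model. Suppose that $\min_{Q\in\mathcal F}\|Q-Q^\pi\|_\infty\le\varepsilon_{\rm app}$ for every deterministic policy $\pi$. For any $\varepsilon\in(0,1)$, Algorithm 4 returns $\hat\pi$ with
$$\mathbb E\|V^*-V^{\hat\pi}\|_\infty\le\varepsilon+\frac{16H^2\sqrt d}{1-\gamma}\,\varepsilon_{\rm app}.$$
Its expected time and number of samples are polynomial in $d$, $|\mathcal A|$, $1/(1-\gamma)$ and $1/\varepsilon$.

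*Proof.* The argument is given in Appendix B.7. ∎

The cost does not depend on the number of states, although the adversary may move the agent to any of them.

## 4 Results for Standard Uncertainty Sets

This section completes Table 1. Let $f$ be finite and convex on $(0,\infty)$ with $f(1)=0$, and extend it to $0$ by its limit. Put $f'_\infty=\lim_{t\to\infty}f(t)/t$. The $f$-divergence ball of radius $\tau>0$ consists of all $q$ with
$$\sum_{p(s)>0}p(s)f\big(q(s)/p(s)\big)+f'_\infty\sum_{p(s)=0}q(s)\le\tau .$$

**Proposition 4.1.** Every $f$-divergence ball is law-invariant. Moreover:

1. The contamination model $\{(1-\sigma)p+\sigma\nu\}$, with $\nu$ an arbitrary distribution, is separable with $\kappa=(1-\sigma)^2$.
2. If $f'_\infty=\infty$, the ball is separable with $\sigma=0$ and $\kappa>1$. The $\chi^2$ ball has $\kappa=1+\tau$, as does the model $\{q\le(1+\tau)p\}$. The KL ball has $\kappa=\infty$.
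3. If $f$ is strictly convex, $f'_\infty<\infty$ and $\sigma<1$, the ball is not separable.

*Proof.* The argument is given in Appendix B.8. ∎

The condition $\sigma<1$ says only that the ball around a point mass contains no other point mass. Under this condition, no ball with a strictly convex generator is stable at all discount factors.

## 5 Conclusion

Projected robust evaluation under a law-invariant model is stable exactly when the model is separable and $\gamma^2\kappa\le1$. TV balls meet both conditions at every discount factor. They therefore inherit the main guarantees of on-policy TD, up to an additive constant that does not affect control. Three questions remain: (i) Can Theorem 3.8 be attained in polynomial time for linear classes? (ii) What is the analogous criterion for Wasserstein balls, which are not law-invariant in general? (iii) What is the optimal dependence of the sample bounds on $\lambda$ and $H$?

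## A Algorithm Details

### A.1 Targets for Algorithm 2

**Known row.** Set $Y=G(V_t|z)$.

**Resampling.** We use a truncated multilevel estimator (Blanchet & Glynn, 2015; Levy et al., 2020). Let $G_m$ be $G$ applied to the empirical law of $V_t$ at the first $m$ of a sequence of independent next states. It can be computed by sorting. Draw $j\ge1$ with probability $2^{-j}$ and set
$$Y=G_1+\mathbf 1\{j\le L\}\,2^j\,(G_{2^j}-G_{2^{j-1}}).$$

**Single transitions.** On $n$ fresh transitions, run projected stochastic supergradient ascent on $\Phi_{V_t}$ over $\{\|\omega\|_2\le D\}$. Start from $0$ and use step size $D/\sqrt n$. Let $\bar\omega$ be the average iterate, and let $\eta$ be $\psi^\top\bar\omega$ clipped to $[-R,R]$. On $n$ further transitions, set $Y_i=\min(V_t(s_i'),\eta(z_i))-\sigma\eta(z_i)$.

### A.2 Evaluation under Realizability

Let $\hat{\mathbb E}$ and $\|\cdot\|_n$ denote the empirical mean and empirical $L^2$ norm. Define
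$$\Delta_{Q,\eta}(z,s')=Q(z)-r(z)-\gamma\big[\min(Q_\pi(s'),\eta(z))-\sigma\eta(z)\big].$$
Set $\iota=\log(5|\mathcal Q|^2|\mathcal E|/\delta)$ and $\zeta=H\sqrt{\iota/n}$.

**Algorithm 3.** Maximize $\hat{\mathbb E}\,Q(z)$ over $(Q,\eta)\in\mathcal Q\times\mathcal E$ subject to
$$\hat{\mathbb E}[w\,\Delta_{Q,\eta}]\le3\zeta\|w\|_n+8\zeta^2\qquad\text{for all }w=(Q-Q')_+,\ Q'\in\mathcal Q .$$
Return the first component of a maximizer.

Testing residuals against a class of weights is a known device (see Zanette & Wainwright, 2022). The tests here are one-sided because a wrong threshold can only raise the expected residual.

### A.3 Policy Iteration

Replace $\phi$ by $\Sigma_\nu^{-1/2}\phi/\sqrt{2d}$, and let $\beta=\gamma\sqrt{1-\sigma}$.

**Algorithm 4.** Start from any deterministic $\pi_0$. For $k=0,\dots,K-1$:

1. Run Algorithm 2 for $\pi_k$ with resampled targets and $\mu=(1-\beta)\sum_{t\ge0}\beta^t\nu P_{\pi_k}^t$. A draw from $\mu$ is obtained by a rollout of geometric length started from $\nu$.
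2. Let $\pi_{k+1}$ be greedy for the resulting linear function.

Return $\pi_K$.

## B Additional Lemmas and Missing Proofs

### B.1 Proof of Lemma 3.3

A distribution $q$ lies in the ball if and only if $\sum_s\min(p(s),q(s))\ge1-\sigma$. This holds if and only if $q=kp+\sigma\nu$ for some $0\le k\le1$ with $\mathbb E_pk=1-\sigma$ and some distribution $\nu$. The best $\nu$ is a point mass at a minimizer of $V$. This gives law invariance, separability and the first formula in (3).

For every feasible $k$ and every $\eta$,
$$\mathbb E[kX]=\mathbb E[k(X-\eta)]+(1-\sigma)\eta\ge\mathbb E\min(X,\eta)-\sigma\eta .$$
If $\eta$ is a $(1-\sigma)$-quantile, some feasible $k$ equals $1$ on $\{X<\eta\}$ and $0$ on $\{X>\eta\}$. This $k$ gives equality.

Finally, $\mathbb Ek^2\le1-\sigma$, so $\kappa\le1-\sigma$ by Cauchy–Schwarz. The normalized indicator of an event of probability $1-\sigma$ attains this value. ∎

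### B.2 Proof of Theorem 3.4: (a) implies (b)

Let $\Psi=\Pi B$, acting on $\mathcal F$. We first show that $\Psi$ has a unique fixed point, which attracts every orbit. If $\gamma^2\kappa<1$, this follows from Lemma 3.2.

Suppose $\gamma^2\kappa=1$, so that $B$ and $\Psi$ are nonexpansive. The support of $\mu$ is closed under $P_\pi$. Hence $B$ contracts the supremum norm on that support by a factor $\gamma$.

If $\|\Psi Q-\Psi Q'\|=\|Q-Q'\|$, the projection loses no norm, so $\Psi Q-\Psi Q'=BQ-BQ'$ on the support. Choose $m$ such that $\gamma^{2m}$ is below the smallest positive mass of $\mu$. If $Q\ne Q'$ and $m$ consecutive steps preserved their distance, we would have
$$\|\Psi^mQ-\Psi^mQ'\|\le\gamma^m\max_{\operatorname{supp}\mu}|Q-Q'|<\|Q-Q'\|,$$
a contradiction. So $\Psi^m$ strictly decreases all nonzero distances.

The same holds for the operator $\Psi_0$ with zero reward, which is continuous and positively homogeneous. Compactness of the unit sphere gives $\|\Psi_0^mQ\|\le c_0\|Q\|$ for some $c_0<1$. Since $\Psi=\Pi r+\Psi_0$, nonexpansiveness gives $\|\Psi^mQ-\Psi_0^mQ\|\le m$. Thus $\Psi^m$ maps every sufficiently large ball around $0$ into itself.

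By Edelstein (1962), a strictly distance-decreasing self-map of a compact metric space has a unique fixed point, and all orbits converge to it. Call this point $\hat W$. It is fixed by $\Psi$, because $\Psi$ commutes with $\Psi^m$. By nonexpansiveness, all orbits of $\Psi$ converge to it.

In both cases, Lemma 3.1 shows that $J(\hat W)$ is the unique solution of $Q=\Pi TQ$. Let $W_k=\Psi^kQ_0$. By (2), the iterates of Algorithm 1 are $Q_k=W_k+c_k$, where $c_k$ starts at zero and
$$c_{k+1}=\gamma c_k+\gamma\sigma\min(W_k)_\pi .$$
Since $\Sigma$ is invertible, $W_k\to\hat W$ at every pair. Therefore $Q_k\to J(\hat W)$. ∎

### B.3 Proof of Theorem 3.4: (c) implies (a)

We construct a counterexample for each way in which (a) can fail. Both use a single action, so values are functions of the state. We use two facts:

- Real rewards suffice. A positive affine change of $r$ induces an affine change of all solutions.
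- If $V\in\mathcal F$ and $V-\Pi TV$ is constant, then a constant shift of $V$ solves the projected equation.

**Case 1: the model is not separable.** By superadditivity, there are $X\ge0$ and $c>0$ with
$$\Gamma:=\rho(X+c)-\rho(X)-(1-\sigma)c>0 .$$
By homogeneity, $X$ is not constant. Let it take the values $X_i$ with probabilities $p_i>0$.

The states are $x$, the $y_i$, and $o$. State $x$ moves to $y_i$ with probability $p_i$, and every other state moves to $x$. Thus $\mu(o)=0$. With $t=\gamma\Gamma/(1+\tilde\gamma)>0$, define two functions:

| | $x$ | $y_i$ | $o$ |
|---|---|---|---|
| $V^0$ | $0$ | $X_i$ | $0$ |
| $V^1$ | $t$ | $X_i$ | $-c$ |

Let $\mathcal F=\operatorname{span}\{1,V^0,V^1\}$. These three functions are linearly independent on the support of $\mu$. Choose $r$ so that $V^0=TV^0$.

By (1), the worst-case means of $V^0$ are $\rho(X)$ at $x$ and $0$ at $y_i$. Those of $V^1$ are $\rho(X)+\Gamma-\sigma c$ at $x$ and $(1-\sigma)t-\sigma c$ at $y_i$. Hence
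$$(V^1-TV^1)(x)=t-\gamma\Gamma+\gamma\sigma c=-\tilde\gamma t+\gamma\sigma c=(V^1-TV^1)(y_i).$$
The residual is constant on the support, so a shift of $V^1$ is a second solution.

Changing only $r(o)$ makes this second solution the true robust value. This proves the claim about identical data made after Theorem 3.4.

**Case 2: the model is separable and $\gamma^2\kappa>1$.** Choose $X\ge0$ with $\mathbb EX^2=1$ and $\gamma h>1$, where $h=-G(-X)$. Since $h>1$, the variable $X$ is not constant, and so $\mathbb EX<1$. Again let $X_i$ and $p_i>0$ be its values and probabilities.

The states are $o$ and all words of length $0,\dots,\ell$ in the indices $i$. The transitions are:

- State $o$ stays put or moves to the empty word, each with probability $1/2$.
- A word shorter than $\ell$ appends the letter $i$ with probability $p_i$.
- A word of length $\ell$ moves to $o$.

The chain is ergodic. Each word length has stationary mass $m=1/(\ell+3)$, and $o$ has mass $2m$.

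Let $u(o)=0$ and $u(i_1\cdots i_j)=X_{i_1}\cdots X_{i_j}$, with $u=1$ at the empty word. Take $\mathcal F=\operatorname{span}\{1,u\}$. Then
$$\mathbb E_\mu u^2=(\ell+1)m,\qquad\mathbb E_\mu u\le m/(1-\mathbb EX).$$

Put $g_-=G(-u|\cdot)$ and $g_+=G(u|\cdot)$. The function $g_-$ equals $-hu$ on words shorter than $\ell$, vanishes on words of length $\ell$, and lies in $[-1,0]$ at $o$. Hence $\mathbb E_\mu[-ug_-]=h\ell m$ and $\mathbb E_\mu|g_-|=O(m)$. Also $0\le g_+\le Pu$, so $\operatorname{Cov}_\mu(u,g_+)\le\ell m\,\mathbb EX$. Define
$$a=\frac{\operatorname{Cov}_\mu(-u,g_-)}{\operatorname{Var}_\mu u},\qquad a'=\frac{\operatorname{Cov}_\mu(u,g_+)}{\operatorname{Var}_\mu u}.$$
As $\ell\to\infty$, we have $a\to h$ and $\limsup a'\le\mathbb EX$. Fix $\ell$ with $\gamma a>1>\gamma a'$, and choose $r$ so that $u=Tu$.

Modulo constants, (2) shows that $\Pi T$ sends $-\theta u$ to $-\theta'u$, where
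$$\theta'=\begin{cases}a_0+\gamma a\,\theta,&\theta\ge0,\\ a_0+\gamma a'\theta,&\theta\le0,\end{cases}$$
for a constant $a_0$. Since $\theta=-1$ is fixed, $a_0=-(1-\gamma a')$. Therefore $\theta_+=(1-\gamma a')/(\gamma a-1)>0$ is also fixed, which gives a second solution.

From any $\theta_0>\theta_+$, Algorithm 1 satisfies $\theta_k-\theta_+=(\gamma a)^k(\theta_0-\theta_+)$ and diverges. ∎

### B.4 Proof of Theorem 3.6

We adapt the monotonicity argument of Bhandari et al. (2018). Since $B0=r$, we have $\|\hat W\|\le1+\xi\|\hat W\|$. Hence $\|\hat\theta\|_2\le R$, and the projection step cannot increase the distance to $\hat\theta$.

Let $Q_t=\phi^\top\theta_t$, $u=Q_t-\hat W$ and $b_t=\|\Pi e_t\|$. Because $B\hat W-\hat W$ is orthogonal to $\mathcal F$, the conditional mean of the update direction is
$$\bar g=\mathbb E_\mu\big[\phi\,(BQ_t-B\hat W-u+\gamma\Pi e_t)\big].$$
Lemma 3.2 and $\|\phi\|_2\le1$ give
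$$2\langle\theta_t-\hat\theta,\bar g\rangle\le-2(1-\xi)\|u\|^2+2b_t\|u\|\le-(1-\xi)\|u\|^2+\frac{b_t^2}{1-\xi},$$
$$\|\bar g\|_2^2\le(2\|u\|+b_t)^2\le8\|u\|^2+2b_t^2 .$$
The expected conditional variance of the update direction is at most $M^2/n$.

Write $E_t=\mathbb E\|\theta_t-\hat\theta\|_2^2$. Using $8\alpha\le(1-\xi)/2$ and $\|u\|^2\ge\lambda\|\theta_t-\hat\theta\|_2^2$, we obtain
$$E_{t+1}\le\Big(1-\frac{\alpha\lambda(1-\xi)}2\Big)E_t+\frac{9\alpha b^2}{8(1-\xi)}+\frac{\alpha^2M^2}n .$$
Unrolling this from $E_0\le R^2$ proves the theorem. ∎

### B.5 Proof of Lemma 3.7

Throughout, $|V_t|\le R$, $|\phi^\top\theta_t|\le R$ and $R\ge1$. Part 1 follows from $|G(V_t|z)|\le R$.

*Part 2.* Let $F$ and $F_m$ be the true and empirical distribution functions of $V_t(s')$ given $z$. The map $\min(\cdot,\eta)$ is $1$-Lipschitz, so (3) gives
$$|G_m-G(V_t|z)|\le\int_{-R}^R|F_m-F| .$$
Each $F_m(y)$ is unbiased with variance at most $1/(4m)$. By Minkowski's inequality, the root mean square of the integral is at most $R/\sqrt m$.

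By telescoping, $\mathbb E[Y|z]=\mathbb E[G_{2^L}|z]$, which gives the bias bound. Moreover,
$$\mathbb E(G_{2^j}-G_{2^{j-1}})^2\le(1+\sqrt2)^22^{-j}R^2\le6\cdot2^{-j}R^2 .$$
Thus $\mathbb E(Y-G_1)^2\le6LR^2$. The TD error therefore has second moment at most $(3+\sqrt{6L})^2R^2\le30LR^2$. The expected number of next states is at most $1+\sum_{j\le L}2^{-j}2^j=L+1$.

*Part 3.* The stochastic supergradients $g_i=\psi(z_i)(\mathbf 1\{V_t(s'_i)>\psi(z_i)^\top\omega_i\}-\sigma)$ have norm at most $1$. Let $\bar g_i$ be their conditional means, and let $\omega^*$ maximize $\Phi_{V_t}$ over the ball. By concavity,
$$0\le\Phi_{V_t}(\omega^*)-\Phi_{V_t}(\bar\omega)\le\frac1n\sum_i\langle g_i,\omega^*-\omega_i\rangle+\frac1n\sum_i\langle\bar g_i-g_i,\omega^*-\omega_i\rangle .$$
The first average is at most $D/\sqrt n$, by the regret bound for online gradient ascent (Zinkevich, 2003). The second is a martingale average with root mean square at most $2D/\sqrt n$.

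Clipping the threshold to $[-R,R]$ cannot lower the objective. By (3), $e_t\le0$ pointwise, so $\mathbb E_\mu|e_t|$ equals the gap between $\mathbb E_\mu G(V_t|z)$ and the objective at the clipped threshold. Its root mean square is thus at most $\varepsilon_{\rm thr}+3D/\sqrt n$. Finally,
$$\|\Pi e_t\|=\|\Sigma^{-1/2}\mathbb E_\mu[\phi e_t]\|_2\le\mathbb E_\mu|e_t|/\sqrt\lambda ,$$
and $|Y_i|\le2R$ gives $M=4R$. ∎

### B.6 Proof of Theorem 3.8

Every weight satisfies $w\in[0,H]$, and every residual satisfies $\Delta\in[-H,2H]$. Apply Bernstein's inequality to $w\Delta$ and $w^2$, and Hoeffding's inequality to $Q-W^\pi$. By a union bound, with probability at least $1-\delta$, all $Q,Q'\in\mathcal Q$ and $\eta\in\mathcal E$ satisfy
$$|(\hat{\mathbb E}-\mathbb E)[w\Delta_{Q,\eta}]|\le3\zeta\|w\|+2\zeta^2,$$
$$\big|\|w\|_n^2-\|w\|^2\big|\le\sqrt2\,\zeta\|w\|+\zeta^2,$$
$$(\hat{\mathbb E}-\mathbb E)[Q-W^\pi]\le2\zeta .$$
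The second inequality implies $\|w\|-2\zeta\le\|w\|_n\le\|w\|+\zeta$. We work on this event.

*Lower side.* By (3), $\mathbb E[\Delta_{W^\pi,\eta^*}|z]=0$, so the pair $(W^\pi,\eta^*)$ is feasible. Let $(\hat Q,\hat\eta)$ be the maximizer and put $u=\hat Q-W^\pi$. Then $\hat{\mathbb E}u\ge0$, and hence $\mathbb Eu\ge-2\zeta$.

*Upper side.* The weight $w=u_+$ is among those tested. Feasibility and concentration give
$$\mathbb E[w\Delta_{\hat Q,\hat\eta}]\le6\zeta\|w\|+13\zeta^2 .$$
On the other hand, (3), the monotonicity of $B$ and $\hat Q\le W^\pi+w$ give
$$\mathbb E[\Delta_{\hat Q,\hat\eta}|z]\ge\hat Q-B\hat Q\ge u-\big(B(W^\pi+w)-BW^\pi\big).$$
Multiply by $w\ge0$, integrate, and apply Lemma 3.2 with $\xi=\gamma\sqrt{1-\sigma}$. This yields
$$(1-\xi)\|w\|^2\le6\zeta\|w\|+13\zeta^2,$$
so $\|w\|\le8\zeta/(1-\xi)$.

Combining the two sides, $\mathbb E|u|=2\mathbb Ew-\mathbb Eu\le18\zeta/(1-\xi)$. ∎

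### B.7 Proof of Theorem 3.9

**Evaluation.** Let $\Lambda=1/(1-\beta)$. Since $\beta\le\gamma(1-\sigma/2)\le(1+\tilde\gamma)/2$, we have $\Lambda\le2H$.

The sampling distribution satisfies $\beta\mu P_{\pi_k}\le\mu$ and $\mu\ge\nu/\Lambda$. So Lemma 3.2 holds with $\xi^2=\beta$. The rescaled features satisfy $\|\phi\|_2\le1$, and we may take $\lambda=1/(2d\Lambda)$. In particular, $\|Q\|_\infty\le\sqrt{2d\Lambda}\,\|Q\|$ for $Q\in\mathcal F$.

By Lemma 3.1, some $Q^\circ\in\mathcal F$ is uniformly within $\varepsilon_{\rm app}$ of $W^{\pi_k}$. Theorem 3.5 gives $\|\hat W-Q^\circ\|\le2\sqrt\Lambda\,\varepsilon_{\rm app}$. Therefore
$$\|\hat W-W^{\pi_k}\|_\infty\le(1+2\Lambda\sqrt{2d})\,\varepsilon_{\rm app}\le8H\sqrt d\,\varepsilon_{\rm app}.$$
By Theorem 3.6 and Lemma 3.7, polynomially many steps give $\mathbb E\|\theta_N-\hat\theta\|_2\le\varepsilon':=\varepsilon(1-\gamma)/(4H)$. The error $\epsilon_k=\|\phi^\top\theta_N-W^{\pi_k}\|_\infty$ then satisfies
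$$\mathbb E\epsilon_k\le\bar\epsilon:=8H\sqrt d\,\varepsilon_{\rm app}+\varepsilon' .$$

**Improvement.** For deterministic $\pi$, define
$$(\mathcal B^\pi v)(s)=r(s,\pi(s))+\gamma G(v|s,\pi(s)),\qquad\mathcal B^*v=\max_\pi\mathcal B^\pi v .$$
These operators are monotone and multiply constant shifts by $\tilde\gamma$. Their fixed points are $v^\pi=(W^\pi)_\pi$ and $v^*\ge v^\pi$. Write $v_k=v^{\pi_k}$.

Greediness gives $\mathcal B^{\pi_{k+1}}v_k\ge\mathcal B^*v_k-2\epsilon_k\ge v_k-2\epsilon_k$. Iterating $\mathcal B^{\pi_{k+1}}$ yields $v_{k+1}\ge v_k-2H\epsilon_k$. Applying it once more,
$$v_{k+1}\ge\mathcal B^*v_k-2\epsilon_k-2\tilde\gamma H\epsilon_k=\mathcal B^*v_k-2H\epsilon_k .$$
Hence $\|v^*-v_{k+1}\|_\infty\le\tilde\gamma\|v^*-v_k\|_\infty+2H\epsilon_k$, and so
$$\mathbb E\|v^*-v_K\|_\infty\le\tilde\gamma^KH+2H^2\bar\epsilon .$$

**Return to robust values.** Lemma 3.1 gives $V^\pi=v^\pi+\frac{\gamma\sigma}{1-\gamma}\min v^\pi$. An optimal robust policy can be taken deterministic (Iyengar, 2005). Since $1+\frac{\gamma\sigma}{1-\gamma}=\frac1{H(1-\gamma)}$,
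$$\mathbb E\|V^*-V^{\pi_K}\|_\infty\le\frac{\mathbb E\|v^*-v_K\|_\infty}{H(1-\gamma)}\le\frac{\tilde\gamma^K+2H\bar\epsilon}{1-\gamma}.$$
Taking $K=\lceil H\log(2/(\varepsilon(1-\gamma)))\rceil$ completes the proof. ∎

### B.8 Proof of Proposition 4.1

*Law invariance.* Merging states with equal values of $V$ cannot increase an $f$-divergence. Conversely, a merged mass can be split in proportion to $p$, or arbitrarily if $p$ vanishes there, with no change in divergence. So we may assume that $V$ is injective.

Mass on null states can be moved to the minimizer of $V$. This does not increase the mean, and it does not increase the divergence because $f(t+t')\le f(t)+t'f'_\infty$. The worst-case mean therefore depends only on the law of $V$ and on $\min V$.

*Part 1.* Here $G(X)=(1-\sigma)\mathbb EX$.

*Part 2.* Every admissible $q$ has a density $k$ with respect to $p$. So the model is separable, $\sigma=0$, and $-G(-X)=\max_k\mathbb E[kX]$. By Cauchy–Schwarz and its equality case, $\kappa$ is the supremum of $\mathbb Ek^2$ over all $p$ and all admissible $k$. Nonconstant densities close to $1$ are admissible, so $\kappa>1$.

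For the $\chi^2$ and likelihood-ratio models, $\mathbb Ek^2\le1+\tau$. Equality holds for $k=(1+\tau)\mathbf 1_E$ with $p(E)=1/(1+\tau)$.

For KL, take a small $p(E)=\epsilon$ and set $q(E)=\tau/\log(1/\epsilon)$. The divergence is at most $q(E)\log(1/\epsilon)=\tau$, while $\mathbb Ek^2\ge q(E)^2/\epsilon\to\infty$.

*Part 3.* Here $\rho(X)$ is the minimum of $\mathbb E[kX]$ over all $k\ge0$ with
$$\mathbb Ek\le1,\qquad\mathbb Ef(k)+f'_\infty(1-\mathbb Ek)\le\tau .$$
The least feasible value of $\mathbb Ek$ is $1-\sigma>0$, and only the constant $k$ attains it. Otherwise, strict Jensen would make the constant $1-\sigma$ strictly feasible, and a smaller constant would be feasible as well.

Suppose the model were separable, and let $k$ be optimal for $X+1$. Then
$$\mathbb E[kX]+\mathbb Ek=\rho(X)+(1-\sigma).$$
Since $\mathbb E[kX]\ge\rho(X)$ and $\mathbb Ek\ge1-\sigma$, both are equalities. Thus $k$ is constant, and $\rho(X)=(1-\sigma)\mathbb EX$ for every $X\ge0$.

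Now let $X=\mathbf 1_E$ with $p(E)=\epsilon$. Take $k=(1-\sigma)/2$ on $E$, and let $k$ be constant off $E$ with $\mathbb Ek=1$. Its divergence tends to $0$ with $\epsilon$. So $\rho(X)\le(1-\sigma)\epsilon/2$ for small $\epsilon$, a contradiction. ∎
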